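# Consistent Refinements of the Weak Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents in a marriage market have incomplete preferences, the weak core can be large, and Kuvalekar (2023) refines it to the compromise core. I determine how far it can be refined by an anonymous rule that is *consistent*: its recommendations stand when some couples or single agents leave. If preferences may be arbitrary partial orders, such a rule selects the entire weak core whenever agents can compare each partner with remaining single. If agents can make these comparisons and each preference is the intersection of $d$ rankings, there is a smallest such rule, the "criterion core." Both results come from one construction. For every matching in the criterion core there is a market of polynomial size, again with $d$ rankings, in which every weakly stable matching consists almost entirely of copies of it.

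## 1. Introduction

An applicant to an engineering college may care about both the institute and the discipline, and be unable to choose when the two point in different directions. Kuvalekar (2023) uses this situation to motivate marriage markets with incomplete preferences. The weak core of such a market is nonempty, but it can contain plainly unattractive matchings. He removes some of them by passing to the *compromise core*, and suggests refining further.

How much can a refinement remove? I ask this of refinements that satisfy the standard requirement of consistency. Suppose a matching is recommended, and some couples and single agents leave. Then the matching that remains should be recommended for the agents who remain. The weak core is consistent, as is any rule that works by forbidding certain configurations of couples and singles. The following example shows the difficulty.

**Example 1.** There are four men and four women, and everyone prefers any partner to remaining single. Women cannot compare any two men. Two men, of the first kind, prefer $w_1$ to $w_3$ and $w_2$ to $w_4$. The other two prefer $w_1$ to $w_4$ and $w_2$ to $w_3$. There are no other comparisons.

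The weak core consists of the 24 perfect matchings. Fix one. The partners of $w_3$ and $w_4$ each envy exactly one man, and at least one of them envies a man of the other kind. Indeed, if the two are of the same kind, both remaining men are of the other kind. If they are of different kinds, they envy the same man.

So two men can swap partners in a way that benefits one of them, while nobody else involved can compare the two outcomes. In the market formed by these two couples, the compromise core rejects the original matching. Hence no consistent refinement lies inside the compromise core.

One might respond by trying to forbid some other defect. The main result, Theorem 1, says exactly which matchings an anonymous and consistent refinement can exclude. Suppose that agents can compare each partner with remaining single. If preferences are otherwise arbitrary partial orders, *no weakly stable matching can be excluded*. If each preference is the intersection of $d$ complete rankings, or criteria, then there is a smallest anonymous and consistent refinement. It selects the matchings that are stable when each agent follows one criterion from some such representation. It is a proper refinement for every finite $d\ge2$. The theorem also covers agents who cannot compare a partner with remaining single.

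The result rests on a construction that involves no axioms (Theorem 2). Take any matching in any market with $d$ criteria, and regard it as a pattern. Either deferred acceptance, run on suitable completions, avoids this pattern in every market with $d$ criteria, or there is such a market in which *every* weakly stable matching places almost all agents in disjoint copies of it.

These results separate indecisiveness from indifference. With indifferences alone, the compromise core does contain a consistent refinement. Two criteria already make this impossible, as Example 1 shows.

Finally, both theorems hold for admissions markets in which all seats rank students by one exam. With two criteria, there are such markets in which every weakly stable matching admits only about half of the students who could be admitted without harming any student.

## 2. Model

### 2.1 Preliminaries

I use the model of Kuvalekar (2023). A *market* $E$ has finite sets $M$ of men and $W$ of women, drawn from disjoint infinite pools. Let $A=M\cup W$. Agent $i$ has a strict partial order $\succ_i$ on $O(i)$, which consists of the other side together with $i$. The option $i$ stands for remaining single. A *completion* of $\succ_i$ is a linear order that extends it. A *matching* is a map $\mu:A\to A$ with $\mu(i)\in O(i)$ and $\mu(\mu(i))=i$.

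A matching is *individually rational* if no $i$ has $i\succ_i\mu(i)$. A pair $(m,w)$ *blocks* it if $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$. The *weak core* $\mathcal W(E)$ consists of the *weakly stable* matchings: those that are individually rational and have no blocking pair. With complete preferences I call them stable, and they exist by Gale and Shapley (1962). A matching is weakly stable if and only if it is stable for some profile of completions (Kuvalekar, 2023, Proposition 2).

Say that $\mu$ *dominates* $\mu'$ if some agent strictly prefers $\mu$ and nobody strictly prefers $\mu'$.[^1] Within $\mathcal W(E)$, $\mu$ *covers* $\mu'$ if it dominates $\mu'$ and everything that $\mu'$ dominates. The *compromise core* is the set of uncovered matchings.

[^1]: Kuvalekar's Definitions 5, 7 and 8 ask for a coalition $S$ that can enforce the move and satisfies $\mu(S)=\mu'(S)$. Together these requirements place every agent whose partner changes in $S$, which gives the relation stated here. His discussion also suggests a wider relation without the second requirement. Only Proposition 3 and the remarks based on it depend on this choice.

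### 2.2 Domains and refinements

**Definition 1.** A *list of $d$ criteria* for $\succ_i$ is a list of $d$ completions, possibly with repetitions, whose intersection is $\succ_i$. A market is a *$d$-criteria market* if every agent has such a list. For $d=\infty$, lists of any finite length are allowed.

Every market is an $\infty$-criteria market. The applicant in the Introduction has two criteria: institute first and then discipline, and the reverse. Example 1 is also a two-criteria market.

A market has *clear acceptability* if every agent can compare every partner with remaining single. It is an *admissions market* if, in addition, all men (seats) have the same complete ranking of the women (students) and prefer every woman to remaining single. By a *$d$-criteria domain* I mean any one of three classes:

- all $d$-criteria markets;
- all $d$-criteria markets with clear acceptability;
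- all $d$-criteria admissions markets.

For $S\subseteq A$, let $E|_S$ be the market obtained by restricting agents and preferences to $S$. Each domain is closed under restriction.

**Definition 2.** A *refinement* $\Gamma$ assigns a nonempty set $\Gamma(E)\subseteq\mathcal W(E)$ to every market in its domain. It is *anonymous* if it commutes with renaming men as men and women as women. It is *consistent* if $\mu\in\Gamma(E)$ implies $\mu|_S\in\Gamma(E|_S)$ for every nonempty $S$ with $\mu(S)=S$.

## 3. Criterion Core

Fix $d\in\{1,2,\dots,\infty\}$ and a $d$-criteria market $E$. Call a completion $L_i$ a *leading criterion* if it belongs to some list of $d$ criteria for $\succ_i$.

A profile of leading criteria defines two markets with complete preferences. In the *eager* market, $i$ finds $j$ acceptable unless $i\succ_i j$. In the *reluctant* market, $i$ finds $j$ acceptable exactly when $j\succ_i i$. In both, $i$ ranks the acceptable partners by $L_i$, then remaining single, and then the other partners by $L_i$.

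**Definition 3.** Let $\mathcal K_d^+(E)$ be the set of matchings that are stable in the eager market for some profile of leading criteria. Define $\mathcal K_d^-(E)$ in the same way using the reluctant market. The *criterion core* is
$$\mathcal K_d(E)=\mathcal K_d^+(E)\cap\mathcal K_d^-(E).$$

With clear acceptability the three sets coincide. They then consist of the matchings that are stable for some profile of leading criteria.

**Proposition 1.** On every $d$-criteria domain, $\mathcal K_d^+$ and $\mathcal K_d^-$ are anonymous and consistent refinements.

Proofs not given in the text are in the Appendix.

### 3.1 Relationship to the weak core

The criterion core can be smaller than the weak core, but one additional criterion removes the difference.

**Proposition 2.** Consider markets with clear acceptability.

1. If $d$ is finite and $E$ is a $d$-criteria market, then $\mathcal K_{d+1}(E)=\mathcal K_\infty(E)=\mathcal W(E)$.
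2. If every preference in $E$ is a ranking with ties, then $\mathcal K_2(E)=\mathcal W(E)$.
3. For every finite $d\ge2$, some $d$-criteria admissions market has $\mathcal K_d(E)\ne\mathcal W(E)$.

## 4. The Limits of Consistent Refinement

I can now state the main result.

**Theorem 1.** Let $d\in\{1,2,\dots,\infty\}$, fix a $d$-criteria domain, and let $E$ belong to it. A matching of $E$ is selected by every anonymous and consistent refinement on this domain if and only if it belongs to $\mathcal K_d(E)$.

Together with Propositions 1 and 2, this gives two corollaries.

**Corollary 1.** On the $d$-criteria markets with clear acceptability, and on the $d$-criteria admissions markets, $\mathcal K_d$ is the smallest anonymous and consistent refinement.

**Corollary 2.** An anonymous and consistent refinement on an $\infty$-criteria domain selects the entire weak core in every market of that domain with clear acceptability.

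Neither restriction in Corollary 2 can be dropped. Suppose one man and one woman cannot compare each other with remaining single. Then $\mathcal K^+_\infty$ matches them and $\mathcal K^-_\infty$ does not. Without anonymity, one can fix a man $m_0$ and select the stable matchings of those completions in which every woman ranks $m_0$, if present, above all options incomparable with him. This is a consistent and proper refinement.

Theorem 1 follows from a construction. Let $\nu$ be a matching of a market $E^*$. A *copy of $(E,\mu)$ in $\nu$* is a set $S$ with $\nu(S)=S$ such that $(E^*|_S,\nu|_S)$ is a renaming of $(E,\mu)$. A copy thus reproduces all comparisons and all incomparabilities.

**Theorem 2.** Let $d$ be finite, let $E$ be a $d$-criteria market with $n\geq 1$ agents, and let $\mu\in\mathcal K_d(E)$ and $0<\varepsilon<1$. There is a $d$-criteria market $E^*$ in which every weakly stable matching contains disjoint copies of $(E,\mu)$ that cover at least a fraction $1-\varepsilon$ of the agents. The number of agents in $E^*$ is polynomial in $n$, $d$ and $1/\varepsilon$. If $E$ has clear acceptability, or is an admissions market, then $E^*$ can be chosen with the same property.

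The hypothesis on $\mu$ is necessary. If $\mu\notin\mathcal K_d^+(E)$, then by Proposition 1 no matching in $\mathcal K_d^+(E^*)$ contains even one copy. The same holds for $\mathcal K_d^-$.

*Proof of Theorem 1.* Proposition 1 gives the "only if" part. Conversely, let $\mu\in\mathcal K_d(E)$ and let $\Gamma$ be anonymous and consistent. If $d=\infty$, the finitely many lists that place $\mu$ in $\mathcal K_\infty(E)$ can be padded to a common finite length. So Theorem 2 applies in every case and gives a market $E^*$ in the domain. Choose $\nu\in\Gamma(E^*)$ and a copy $S$ in it. Consistency gives $\nu|_S\in\Gamma(E^*|_S)$, and anonymity gives $\mu\in\Gamma(E)$. ∎

With complete preferences, one can add agents so that the only stable matching extends $\mu$ (Toda, 2006). That approach fails here. If some completion makes $\mu$ unstable, it extends to a completion of any larger market, whose stable matchings then do not extend $\mu$. The larger market must instead offer many potential copies, enough of which survive however the agents resolve their indecision.

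The construction gives each agent $d$ differently colored versions of an original preference, linked in a cycle. This requires no additional criterion. A small supply of extra agents forces almost everyone to take a partner of the intended type, although of an unpredictable color. Lines in a finite plane then assemble these couples into copies, whatever their colors.

### 4.1 Indecisiveness and indifference

The conclusion is very different when preferences are rankings with ties. Call a matching *Pareto-stable* if it is weakly stable and no matching dominates it. The existence statement below is known (Sotomayor, 2011; Erdil and Ergin, 2017).

**Proposition 3.** On the markets in which every preference is a ranking with ties, the Pareto-stable matchings form an anonymous and consistent refinement contained in the compromise core.

This refinement has no anonymous and consistent extension to two criteria. By Theorem 1 and Proposition 2(2), any such extension would select every weakly stable matching, dominated or not, in every market with ties and clear acceptability.

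## 5. College Admissions

Kuvalekar (2023, Example 3) illustrates the value of reporting incomplete preferences with three seats and three students. Everyone is acceptable, and seats rank $w_1\succ w_2\succ w_3$. Each student prefers $m_2$ to $m_3$ and cannot compare $m_1$ with either. His women-optimal core, a refinement designed to favor students, excludes
$$\{(m_2,w_1),(m_3,w_2),(m_1,w_3)\},$$
because another weakly stable matching benefits one student and harms none.

The rankings $m_2,m_3,m_1$ and $m_1,m_2,m_3$ are two criteria for the students, and the excluded matching is stable under the first. By Theorem 1, every anonymous and consistent refinement on two-criteria admissions markets selects it.

Theorem 2 also shows how large the unavoidable losses can be.

**Corollary 3.** For every $0<\varepsilon<1$ there is a two-criteria admissions market with the following property. For every weakly stable matching $\nu$, some individually rational matching harms no student and admits at least $2-\varepsilon$ times as many students as $\nu$.

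*Proof.* Take seats $m_1,m_2$ and students $w_1\succ w_2$. Student $w_1$ accepts both seats and cannot compare them. Student $w_2$ accepts only $m_1$. Then $\mu=\{(m_1,w_1)\}$ is in $\mathcal K_2$.

Apply Theorem 2 with $\delta=\varepsilon/2$, and let the resulting market have $N$ agents. Each weakly stable $\nu$ contains $c\ge(1-\delta)N/4$ disjoint copies and admits at most $c+\delta N/2$ students. In each copy, move $w_1$ to $m_2$ and give $m_1$ to $w_2$. This harms no student and admits $c$ more. The number admitted grows by a factor of at least $2/(1+\delta)\ge2-\varepsilon$. ∎

The new matching need not be weakly stable. The factor cannot exceed two, since every mutually acceptable pair has a member who is matched in $\nu$. With ties the loss can be avoided altogether. Maximizing students' satisfaction lexicographically in exam order, as in Svensson (1994), gives a weakly stable matching that is Pareto efficient for students.

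## 6. Related Literature

The model and the problem of refining its weak core come from Kuvalekar (2023). His axioms compare sets of matchings within one market, and he identifies the largest refinement that satisfies them. Consistency compares different markets, and Theorem 1 identifies what every anonymous and consistent refinement must retain.

Sasaki and Toda (1992) use consistency to characterize the core of marriage markets. The closest result to mine is due to Toda (2006): with complete and strict preferences, the core has no proper consistent subsolution. This is the case $d=1$ of Theorem 1 on the unrestricted domain, and it does not require anonymity. Can and Klaus (2013) extend it to roommate markets. Embedding a problem in a larger one to force an outcome is known as bracing; see Thomson (2011). The reserves in my construction adapt that idea. To my knowledge, the results for partial orders, the exact answer for each number of criteria, and Theorem 2 are new.

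Other work on partial orders concerns efficiency and computation. Csáji, Király and Yokoi (2022) study large weakly stable matchings. Kavitha, Matuschke and Schmidt-Kraepelin (2026) study Pareto optimality, which can be unattainable under partial orders. Kitahara and Okumura (2026) compare ways of improving on deferred acceptance when priorities are not weak orders.

The least number of criteria for a partial order is its dimension (Dushnik and Miller, 1941), and Proposition 2(3) adapts their standard example. Theorem 2 is in the spirit of the ordering property in Ramsey theory, where every admissible ordering of a large structure contains a prescribed ordered substructure (Nešetřil and Rödl, 1978; Paoli, Trotter and Walker, 1985). Lemma 2 is a routine probabilistic argument of that kind. Here the copies must also be closed under an arbitrary weakly stable matching, and the dimension may not increase.

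## 7. Conclusion

With clear acceptability, an anonymous and consistent rule for arbitrary partial orders cannot improve on the weak core. A bound of $d$ on the number of criteria allows it to go exactly as far as the criterion core. A designer who wants more must give up an axiom or know more about preferences.

Theorem 1 does not cover smaller domains, such as rankings with ties or preferences over a complete grid of institutes and disciplines. Determining which matchings must be selected there is a natural next question.

## References

Can, B. and B. Klaus (2013). Consistency and population sensitivity properties in marriage and roommate markets. *Social Choice and Welfare* 41, 835–862.

Csáji, G., T. Király and Y. Yokoi (2022). Maximum stable matching with matroids and partial orders. arXiv:2208.09583.

Dushnik, B. and E. W. Miller (1941). Partially ordered sets. *American Journal of Mathematics* 63, 600–610.

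Erdil, A. and H. Ergin (2017). Two-sided matching with indifferences. *Journal of Economic Theory* 171, 268–292.

Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly* 69, 9–15.

Kavitha, T., J. Matuschke and U. Schmidt-Kraepelin (2026). Condorcet dimension and Pareto optimality for matchings and beyond. arXiv:2602.16289.

Kitahara, M. and Y. Okumura (2026). Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders. arXiv:2609.12543.

Kuvalekar, A. (2023). Matching with incomplete preferences. arXiv:2212.02613, version of October 2023.

Nešetřil, J. and V. Rödl (1978). On a probabilistic graph-theoretical method. *Proceedings of the American Mathematical Society* 72, 417–421.

Paoli, M., W. T. Trotter and J. W. Walker (1985). Graphs and orders in Ramsey theory and in dimension theory. In I. Rival (ed.), *Graphs and Order*, Reidel, 351–394.

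Sasaki, H. and M. Toda (1992). Consistency and characterization of the core of two-sided matching problems. *Journal of Economic Theory* 56, 218–227.

Sotomayor, M. (2011). The Pareto-stability concept is a natural solution concept for discrete matching markets with indifferences. *International Journal of Game Theory* 40, 631–644.

Svensson, L.-G. (1994). Queue allocation of indivisible goods. *Social Choice and Welfare* 11, 323–330.

Thomson, W. (2011). Consistency and its converse: an introduction. *Review of Economic Design* 15, 257–291.

Toda, M. (2006). Monotonicity and consistency in matching markets. *International Journal of Game Theory* 34, 13–31.

## A. Appendix

### A.1 Proofs of the propositions

*Proof of Proposition 1.* In both the eager and the reluctant market, a partner who is $\succ_i$-better than an acceptable partner is acceptable. Partners above $i$ are acceptable, and those below $i$ are not. Both markets are therefore completions of $E$. Their stable matchings exist and are weakly stable in $E$.

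Anonymity is immediate. For consistency, let $\mu(S)=S$. Restricting a list of $d$ criteria to $S$ gives a list of $d$ criteria in $E|_S$. Restriction commutes with forming the eager and reluctant markets. Finally, if $\mu$ is stable in one of these markets, then $\mu|_S$ is stable in its restriction. ∎

*Proof of Proposition 2.* A weakly stable matching is stable for some profile of completions. So for the first two parts it suffices to show that every completion is a leading criterion. For part 1, append the completion to a list of $d$ criteria. For part 2, pair it with the completion that reverses its order within each tie.

For part 3, take seats $m_0,u_1,\dots,u_d,v_1,\dots,v_d$ and students $w_0,\dots,w_d$, with $w_0$ ranked last. For $l\ge1$, student $w_l$ has complete preferences and accepts only $v_l$. Student $w_0$ accepts all seats. Her only comparisons among them are $v_j\succ m_0$ for all $j$, and $v_j\succ u_l$ for $j\ne l$. This preference is the intersection of the $d$ rankings
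$$(v_j)_{j\ne l},\quad u_l,\quad v_l,\quad m_0,\quad (u_j)_{j\ne l},\quad w_0\qquad(l=1,\dots,d).$$
Matching $w_0$ with $m_0$, and $w_l$ with $v_l$ for $l\geq1$, is weakly stable.

Consider any list of $d$ criteria for $w_0$. For each $l$, some criterion puts $u_l$ above $v_l$. No criterion does so for two indices $l\neq j$, since that would give the cycle $u_l>v_l>u_j>v_j>u_l$. Hence every criterion puts some $u_l$ above $v_l$, and therefore above $m_0$. Under that criterion, $w_0$ blocks with the vacant seat $u_l$. ∎

*Proof of Proposition 3.* Represent each preference by a utility function, and maximize total utility over the weak core. A matching that dominates the maximizer gives everyone at least as much utility. It is therefore weakly stable and has a larger total, which is impossible. So Pareto-stable matchings exist.

They are undominated, hence uncovered. Anonymity is immediate. If $\mu(S)=S$, then $\mu|_S$ inherits weak stability. A matching that dominates $\mu|_S$ would, extended by $\mu$ outside $S$, dominate $\mu$. This proves consistency. ∎

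### A.2 Proof of Theorem 2

I call the agents of $E$ *types*. A type is *paired* if it has a partner in $\mu$, and *unpaired* otherwise. Let $e_M=e_W=d$, except that $e_M=1$ if $E$ is an admissions market. For a type $i$, write $e_i$ for $e_M$ or $e_W$ according to its side.

Since $\mu\in\mathcal K_d^-(E)$,
$$\mu(i)\succ_i i\quad\text{for every paired type } i.\tag{1}$$
Since $\mu\in\mathcal K_d^+(E)$, there are lists of criteria $(L_i^r)_{r\in\mathbb Z_{e_i}}$ such that $\mu$ is stable in the eager market defined by $(L_i^0)_{i\in A}$.

For paired $i$, let $D_i$ be the set of types on the other side that $L_i^0$ ranks below $\mu(i)$. For unpaired $i$, let $D_i=\{j:i\succ_i j\}$. Then
$$\mu(m)\ne w\quad\Longrightarrow\quad w\in D_m\ \text{ or }\ m\in D_w.\tag{2}$$
To see this, note that in the eager market one member $i$ of the pair ranks the other member $j$ below $\mu(i)$. If $j$ is unacceptable there, then $i\succ_i j$, so $j\in D_i$, using (1) when $i$ is paired. If $j$ is acceptable, then $i$ is paired and $L_i^0$ ranks $j$ below $\mu(i)$.

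#### Colored preferences

The *symbols* of a paired type $i$ are $i$ itself, a symbol $(j,s)$ for each type $j$ on the other side and each *color* $s\in\mathbb Z_{e_i}$, and a symbol $*_s$ for each color.

**Lemma 1.** For each paired $i$ there are linear orders $(T_i^r)_{r\in\mathbb Z_{e_i}}$ on its symbols whose intersection $\sqsupset_i$ has the following properties for every color $s$.

(a) On $i$ and the symbols $(j,s)$, the order $\sqsupset_i$ coincides with $\succ_i$ when $(j,s)$ is identified with $j$.

(b) $(\mu(i),s+1)\sqsupset_i *_s\sqsupset_i i$, and $*_s\sqsupset_i(j,s)$ for all $j\in D_i$.

*Proof.* Fix $r$. For each $s$, order the symbols $(j,s)$ by $L_i^{s-r}$. Let $B_s$ list those that this criterion puts above $i$, and let $N_s$ list the rest. By (1), $(\mu(i),s)\in B_s$. The list $B_r$ is ordered by $L_i^0$. Cut it immediately after $(\mu(i),r)$ into an initial part $B'$ and a final part $B''$. Define $T_i^r$, from best to worst, as
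$$B',\quad \underbrace{*_{r-1},B_{r-1},\ *_{r-2},B_{r-2},\ \dots,\ *_{r+1},B_{r+1}}_{\text{the } e_i-1\text{ colors other than } r},\quad *_r,B'',\quad i,\quad N_0,\dots,N_{e_i-1}.$$

On $i$ and the symbols $(j,s)$, this order is $L_i^{s-r}$. As $r$ varies, every criterion appears. This proves (a).

For (b), if $s+1=r$, then $(\mu(i),s+1)$ lies in $B'$ and precedes every star. Otherwise it lies in $B_{s+1}$, which is immediately followed by $*_s$. Every star precedes $i$. Finally, let $j\in D_i$. If $s\ne r$, then $*_s$ precedes both $B_s$ and $N_s$. If $s=r$, then $(j,r)$ lies in $B''$ or $N_r$, and both follow $*_r$. ∎

For an unpaired type $i$, let the symbols be the elements of $O(i)$. Put $T_i^r=L_i^r$, so that their intersection $\sqsupset_i$ is $\succ_i$.

#### Two tables of colors

Choose a prime $q$ such that
$$q\ge \frac{2(d+1)bn}{\varepsilon},\qquad\text{where } b=\lceil6d^2\ln q\rceil.\tag{3}$$
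By Bertrand's postulate, $q$ can be taken polynomial in $n$, $d$ and $1/\varepsilon$. Note that $q$ exceeds $n$, $d$ and $b$.

**Lemma 2.** There are maps $f_M:\mathbb Z_q^2\to\mathbb Z_{e_M}$ and $f_W:\mathbb Z_q^2\to\mathbb Z_{e_W}$ with the following property. Take any distinct $x_1,\dots,x_b\in\mathbb Z_q$, any distinct $x'_1,\dots,x'_b\in\mathbb Z_q$, and any colors $s_1,\dots,s_b\in\mathbb Z_{e_M}$ and $s'_1,\dots,s'_b\in\mathbb Z_{e_W}$. Then:

(a) some $l,p$ satisfy $f_M(x_l,x'_p)=s_l$ and $f_W(x'_p,x_l)=s'_p$;

(b) for every $Z\subseteq\mathbb Z_q$ of size $b$, some $l$ and some $\alpha\in Z$ satisfy $f_M(x_l,\alpha)=s_l$ and $f_W(x'_l,\alpha)=s'_l$.

*Proof.* Choose all entries independently and uniformly. Fix the sequences, the colors and $Z$. In each part there are $b^2$ candidates. They involve disjoint entries, and each succeeds with probability at least $d^{-2}$. So each part fails with probability at most $\exp(-b^2/d^2)\le q^{-6b}$. There are at most $q^{3b}d^{2b}\le q^{5b}$ choices of the fixed data. The probability of any failure is therefore at most $2q^{-b}<1$. ∎

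#### The market $E^*$

Call each couple and each single agent of $\mu$ a *household*. Number the households $1,\dots,k$, where $k\le n<q$, and let $h(i)$ be the number of the household of $i$. The market $E^*$ has two kinds of agents.

- There is a *regular agent* $(i,y,x)$ for every $i\in A$ and $y,x\in\mathbb Z_q$. This agent is on the same side as $i$, and has *type* $i$, *location* $(h(i),y)\in\mathbb Z_q^2$ and *index* $x$.
- For every paired $i$ and every color $s\in\mathbb Z_{e_i}$, there is a class $R_{i,s}$ of $2bkq$ *reserves* on the side opposite to $i$.

There are $kq$ locations. Fix a linear order of all agents for breaking ties.

A reserve in $R_{i,s}$ has complete preferences. The regular agents of type $i$ come first, in the tie-breaking order, followed by remaining single and then by everyone else.

A regular agent $a=(i,y,x)$ assigns symbols to options. Remaining single receives the symbol $i$. If $i$ is unpaired, each regular agent of a type $j$ on the other side receives the symbol $j$. If $i$ is paired, let $f$ be $f_M$ or $f_W$ according to the side of $i$, and assign symbols as follows.

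- A regular agent $(\mu(i),y,x')$ at the same location receives $(\mu(i),f(x,x'))$.
- A regular agent $(j,y',x')$ on the other side with $j\ne\mu(i)$ receives $(j,f(x,\alpha))$. Here $\alpha=(y'-y)/(h(j)-h(i))\in\mathbb Z_q$ is the slope of the line through the two locations.
- A reserve in $R_{i,s}$ receives $*_s$.

No other option receives a symbol. The $r$th criterion of $a$ orders options by their symbols according to $T_i^r$, puts options without a symbol last, and resolves ties by the fixed order. The preference of $a$ is the intersection of these $e_i$ criteria.

Thus $E^*$ is a $d$-criteria market. Options with distinct symbols compare exactly as their symbols do under $\sqsupset_i$. Options without a symbol are worse than remaining single. By Lemma 1, $E^*$ has clear acceptability if $E$ does.

#### Almost everyone has the intended partner

Fix $\nu\in\mathcal W(E^*)$. A regular agent of a paired type $i$ is *at home* if matched to a regular agent of type $\mu(i)$. By individual rationality, the two then share a location. A regular agent of an unpaired type is at home if single.

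**Lemma 3.** All regular agents of unpaired types are at home. At each location of a two-person household, more than $q-b$ couples are at home.

*Proof.* Call a regular agent of a paired type $i$ *low* if the agent is single, matched to a reserve, or matched to a regular agent whose type is in $D_i$. Call a regular agent *high* if neither at home nor low.

A high agent of type $i$ has a regular partner of some type $j\ne\mu(i)$ with $j\notin D_i$. For paired $i$ this is the definition, and for unpaired $i$ it follows from individual rationality. By (2), $i\in D_j$. Type $j$ must be paired, since otherwise the partner would prefer to remain single. So the partner of a high agent is low. The partner of a matched reserve is also low. Hence
$$\#\text{matched reserves}\ \le\ \#\text{low agents}-\#\text{high agents}.\tag{4}$$

For every low agent $a$ of type $i$, there is a color $\sigma(a)$ such that $a$ strictly prefers any option with symbol $(\mu(i),\sigma(a))$ to $\nu(a)$. Indeed, if $\nu(a)$ has symbol $*_s$ or $(j,s)$, Lemma 1(b) allows $\sigma(a)=s+1$. If $a$ is single, any color works.

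Consider a location of a two-person household. It has $q$ men and $q$ women. If $b$ men and $b$ women there were low, Lemma 2(a), applied to their indices and their colors $\sigma(a)$, would give a blocking pair. So one side has at most $b-1$ low agents there.

The two sides have the same number $t$ of agents who are not at home. Thus at least $t-(b-1)$ agents at this location are high, and the number of low agents minus the number of high agents is at most
$$2t-2\bigl(t-(b-1)\bigr)=2(b-1).$$
Locations of one-person households have no low agents. Summing over locations in (4), fewer than $2bkq$ reserves are matched. Every class $R_{i,s}$ therefore has a single member.

Suppose a regular agent of a paired type $i$ were single, or had a partner with symbol $(j,s)$ and $j\in D_i$. By Lemma 1(b), this agent would block with a single member of $R_{i,s}$, where $s$ is arbitrary in the first case. So every low agent is matched to a reserve.

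The partner of a high agent would be low and matched to a regular agent. Hence there are no high agents. This proves the first assertion. It also shows that $t\le b-1$ at every location of a two-person household, which proves the second. ∎

#### Assembling the copies

Consider a couple at home in which the man has index $x$ and the woman has index $x'$. Say that the couple *fits* a slope $\alpha\in\mathbb Z_q$ if
$$f_M(x,\alpha)=f_M(x,x')\qquad\text{and}\qquad f_W(x',\alpha)=f_W(x',x).$$

At each location of a two-person household, take a maximal one-to-one assignment of couples at home to slopes that they fit. Suppose $b$ couples were unassigned. There are at most $q$ couples, so at least $b$ slopes would also be unassigned. Lemma 2(b) would then allow the assignment to be extended. Thus fewer than $b$ couples are unassigned. By Lemma 3, fewer than $2b$ slopes are unassigned.

At each location of a one-person household, assign the agent with index $\alpha$ to the slope $\alpha$.

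For $\alpha,\beta\in\mathbb Z_q$, the line $\{(h,\alpha h+\beta):h=1,\dots,k\}$ contains one location of each household. Call it *full* if its slope $\alpha$ is assigned at all $k$ locations. A location and a slope determine one line. So at most $2bkq$ of the $q^2$ lines are not full.

Take a full line, and let $S$ consist of the agents assigned to its slope at its locations. Then $S$ has one agent $a_i$ of each type $i$, and $\nu(a_i)=a_{\mu(i)}$.

If $i$ is unpaired, the preference of $a_i$ restricted to $S$ is a renaming of $\succ_i$ by construction. If $i$ is paired and $a_i$ has index $x$, then $a_i$ gives the color $f(x,\alpha)$ to all potential partners in $S$ from other households. Since the couple fits $\alpha$, the actual partner $a_{\mu(i)}$ receives the same color. By Lemma 1(a), the restricted preference is again a renaming of $\succ_i$. Hence $S$ is a copy of $(E,\mu)$.

Different full lines give disjoint copies, because each agent has one location and at most one assigned slope. There are $nq^2$ regular agents and at most $2bkqnd$ reserves, so $E^*$ has polynomial size. By (3), the number of agents outside the copies is at most
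$$2bkqn+2bkqnd\ \le\ 2(d+1)bn\cdot nq\ \le\ \varepsilon nq^2.$$
This is at most a fraction $\varepsilon$ of all agents.

#### Admissions markets

It remains to give the men a common ranking when $E$ is an admissions market. In this case $e_M=1$. For a paired man $m$, the order $T_m^0$ is the common ranking of $E$, with the star inserted immediately after $\mu(m)$.

Rank the regular women of $E^*$ by the common ranking of their types. For each paired man $m$, insert $R_{m,0}$ immediately after the women of type $\mu(m)$. Resolve ties by the fixed order, and put remaining single last. Give this ranking to every man of $E^*$, including the reserves.

A man's new ranking agrees with his old one on remaining single and the women he previously accepted. Every other woman strictly prefers remaining single to him: she is either a regular agent who gives him no symbol or a reserve who does not accept him. Such a pair can neither belong to an individually rational matching nor block one, before or after the change. So the weak core is unchanged.

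Within each copy, every man already accepted every woman, so the copies are unchanged as well. The resulting market is a $d$-criteria admissions market with the required property. ∎
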